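# Production planning under uncertainty: A sharp integral test for bulk sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm plans the production and the sales of one storable good over a finite period. Its concave revenue and convex costs depend on a diffusion, subject to Lipschitz conditions, and its marginal carrying cost is bounded away from zero. It can sell at a finite rate, or in bulk at the limiting value of its marginal revenue. Let $\psi(x)$ be the excess of the marginal revenue at rate $x$ over this limit. We show that the optimal inventory stays below a threshold, which is finite if and only if $\int^\infty\psi<\infty$. If $\int^\infty\sqrt\psi=\infty$, there is no bulk sale after time 0. This test is sharp. Suppose that the uncertainty is a non-degenerate one-factor diffusion of the market size, with bounded coefficients, and that the marginal storage cost is locally Lipschitz. If $\int^\infty\sqrt\psi<\infty$, every positive initial inventory leads with positive probability to further bulk sales, on a set of dates of Hausdorff dimension 1/2.

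*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory management; Singular stochastic control; Linear growth

## 1. Introduction

A firm with a concave revenue lowers its price by selling faster, down to a floor price. Since storage is costly, it may accept this floor price and sell part of its inventory in bulk, that is, at an infinite rate. We ask when such sales are optimal if demand and costs are random.

The deterministic theory goes back to Arrow et al. (1958) and, for a price-setting firm, to Pekelman (1974) and Feichtinger and Hartl (1985). Chazal et al. (2003) proved that an optimal plan exists once a single bulk sale is allowed, at time 0. A similar principle for capital stocks appears in Arrow and Kurz (1970). For convex storage costs, Chazal et al. (2008) constructed the plan from a backward equation and showed that the bulk sale brings the inventory down to a threshold. They left open when this threshold is finite and whether it is monotone in the horizon. Rokhlin and Mironenko (2016) treated non-convex production costs, with bounded sales rates and no storage cost.

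Under uncertainty, a control with a linear payoff typically acts as a local time on a free boundary (Karatzas and Shreve, 1984; Soner and Shreve, 1991; Dianetti and Ferrari, 2023). A control with a superlinear cost is a rate. A strictly concave revenue with a floor price lies between these two cases. Generalized optimal controls are known to exist in such problems (Dufour and Miller, 2002; Motta and Sartori, 2010), but we know of no criterion which tells whether they are singular.

We give such a criterion. The environment is a diffusion with Lipschitz coefficients, of any dimension and possibly degenerate. Marginal values and quantities satisfy Lipschitz conditions in its state, and the marginal carrying cost is bounded away from zero. Let $\psi(x)$ be the marginal revenue at rate $x$, net of the floor price. We first show that the firm keeps its inventory below a threshold which is non-decreasing in the horizon, and finite exactly when $\int^\infty\psi<\infty$. Under our assumptions, this answers the two questions of Chazal et al. (2008). Our main result is that bulk sales are confined to time 0 whenever

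$$\int_0^\infty\sqrt{\psi(x)}\,dx=\infty .$$

Conversely, if this integral is finite and the threshold responds to the noise at first order, a firm which starts at the threshold goes on selling in bulk. We verify this response when the uncertainty is a non-degenerate one-factor diffusion of the market size, under the regularity assumption (HM) of Section 4. The test is then necessary and sufficient, whatever the horizon, the positive initial inventory and the size of the volatility.

There is a related borderline in the deterministic calculus of variations with linear growth. Integrands whose second derivative decays like $|x|^{-3}$ are critical for the Sobolev regularity of minimizers of non-autonomous problems (Giaquinta et al., 1979; Bildhauer, 2003). This corresponds to $\psi(x)\asymp x^{-2}$. The condition $\int^\infty\psi=\infty$ is the counterpart of the criterion of Beck et al. (2018) for the attainment of boundary data.

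We borrow two ideas. The comparison of error terms with an expected stopping time comes from De Angelis and Stabile (2019), and we combine it with a change of clock. Lemmas 10 and 12 adapt the non-degeneracy argument of Caffarelli (1998) for the obstacle problem.

Section 2 sets up the model. Section 3 describes the optimal plan through a shadow price and a threshold. Section 4 states the integral test. The proofs are in Section 5, except for existence and the first order conditions, which are in Appendix A.

## 2. The model formulation

Let $W$ be a $k$-dimensional Brownian motion on the Wiener space, with its augmented filtration $(\mathcal F_t)$. The state of the economy starts from $\theta_0\in\mathbb R^k$ and solves

$$d\theta_t=\mu(\theta_t)\,dt+\sigma(\theta_t)\,dW_t, \tag{1}$$

where $\mu$ and $\sigma$ are Lipschitz. No ellipticity is required, so calendar time can be one of the coordinates.

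The firm has a horizon $T>0$, an initial inventory $s_0\ge0$ and a production capacity $\bar y<\infty$. A *plan* is a triple $(K,x,y)$ of progressively measurable processes. Here $x\ge0$ is the sales rate, $y\in[0,\bar y]$ is the production rate, and $K$ is the cumulative amount sold in bulk. The process $K$ is non-decreasing and right-continuous, with $K_0\ge K_{0-}=0$ and $K_T=K_{T-}$. The inventory must satisfy

$$S_t\triangleq s_0+\int_0^t(y_u-x_u)\,du-K_t\ge0,\qquad t\in[0,T].$$

The revenue rate is $\pi(\theta,x)$, the production cost is $c(\theta,y)$, the storage cost is $s(\theta,S)$, and the discount rate is $\lambda\ge0$. A dot on these functions denotes the derivative in the second variable.

Bulk sales and any terminal inventory are paid at the floor price $b=\dot\pi(\theta,\infty)$, which we take to be constant. Integration by parts shows that replacing $(\pi,c,s)$ by $(\pi-bx,\ c-by,\ s+\lambda bS)$, and the floor price by 0, changes the profit only by the constant $bs_0$. We therefore normalize $b=0$. The firm solves

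$$\sup_{(K,x,y)}J(K,x,y),\qquad J\triangleq E\int_0^Te^{-\lambda t}\big[\pi(\theta_t,x_t)-c(\theta_t,y_t)-s(\theta_t,S_t)\big]dt. \tag{2}$$

For $p>0$, let $X(\theta,p)$ maximize $\pi(\theta,x)-px$ over $x\geq 0$, and let $Y(\theta,p)$ maximize $py-c(\theta,y)$ over $y\in[0,\bar y]$.

**Standing assumption (H).** There are positive constants $\bar p$, $m$ and $L$ such that:

(i) $\pi(\theta,\cdot)$, $c(\theta,\cdot)$ and $s(\theta,\cdot)$ are $C^1$ and vanish at 0. The function $\dot\pi(\theta,\cdot)$ is at most $\bar p$ and decreases strictly to 0. The function $\dot c(\theta,\cdot)$ is strictly increasing.

(ii) $\dot s(\theta,\cdot)$ is non-decreasing, $\dot s\ge m$, and $\sup_\theta\dot s(\theta,S)<\infty$ for each $S$.

(iii) $\dot\pi$, $\dot c$ and $\dot s$ are $L$-Lipschitz in $\theta$.

(iv) $\log(1+X)$ and $Y$ are $L$-Lipschitz in $\theta$. Moreover, $\dot s(\theta,S)\ge\dot s(\theta',S')$ whenever $1+S\ge e^{L|\theta-\theta'|}(1+S')$.

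Condition (iii) says that a small change of state can be offset by a small change of price:

$$p\ge p'+L|\theta-\theta'|\ \Longrightarrow\ X(\theta,p)\le X(\theta',p')\ \text{ and }\ Y(\theta,p)\ge Y(\theta',p'). \tag{3}$$

Condition (iv) says the same of quantities. Given (i)–(iii), its requirements on $c$ and $s$ hold, after enlarging $L$, if each of these costs is either independent of $\theta$ or strongly convex uniformly in $\theta$. In particular, a deterministic linear storage cost is allowed.

**Theorem 1.** *Under (H), Problem (2) has a unique solution.*

Restricting the firm to $K=0$ does not change the supremum. Indeed, one can replace $K_t$ by $h^{-1}\int_{(t-h)^+}^tK_u\,du\le K_t$ and count its derivative as part of $x$. The revenue does not decrease, and the storage cost converges as $h\to0$. Hence the problem in rates has a solution if and only if the optimal $K$ vanishes.

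**Notation.** We put $\psi(x)\triangleq\dot\pi(0,x)$ and $X_0(p)\triangleq X(0,p)$. Then

$$X_0(p)=\mathrm{Leb}\{\xi\ge0: p\le\psi(\xi)\},\qquad e^{-L|\theta|}\le\frac{1+X(\theta,p)}{1+X_0(p)}\le e^{L|\theta|}. \tag{4}$$

It follows that the convergence of $\int_0^\infty\psi$ and of $\int_0^\infty\sqrt\psi$ does not depend on the choice of 0 as reference state.

## 3. Characterization of the optimal plan

### 3.1. The first order conditions

**Definition 2.** An *extremal* with data $(T,\theta_0,s_0)$ is a plan together with an adapted càdlàg process $p$, with values in $[0,\bar p]$ and $p_T=0$, such that:

(I) $p_t>0$, $x_t=X(\theta_t,p_t)$ and $y_t=Y(\theta_t,p_t)$ for almost every $(t,\omega)$;

(II) $\int_{[0,T]}p_t\,dK_t=0$;

(III) $dp_t=[\lambda p_t+\dot s(\theta_t,S_t)]\,dt+dM_t-dA_t$ on $[0,T]$, where $M$ is a continuous square-integrable martingale, and $A$ is adapted, càdlàg and non-decreasing, with $A_0=0$ and $\int_{(0,T]}S_{t-}\,dA_t=0$.

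The process $p$ is the shadow price of inventory, net of the floor price. Its initial value $p_0$ is deterministic.

**Proposition 3.** *Problem (2) has a solution. There is a single process $p$ with which every solution is an extremal.*

**Proof.** See Appendix A. □

Fix $t<T$ and condition on $\mathcal F_t$. Since the later increments of $W$ are independent of $\mathcal F_t$, conditions (I)–(III) pass to the shifted processes $(K_{t+\cdot}-K_t,x_{t+\cdot},y_{t+\cdot},p_{t+\cdot})$. This gives the restart property:

(R) For each $t<T$, almost surely, $p_t$ is the initial price of an extremal with data $(T-t,\theta_t,S_t)$.

### 3.2. The threshold

With the convention $\sup\emptyset=0$, define

$$\bar s(T,\theta)\triangleq\sup\{s_0\ge0:\ \text{some extremal with data }(T,\theta,s_0)\text{ has }p_0>0\},$$

and put $B_t\triangleq\bar s(T-t,\theta_t)$ for $t<T$.

**Theorem 4.** *Under (H), the optimal plan satisfies $S_T=0$, and the following alternative holds.*

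1. *If $\int_0^\infty\psi=\infty$, then $\bar s\equiv\infty$ and $K=0$.*
2. *If $\int_0^\infty\psi<\infty$, then $\bar s$ is finite, positive and locally Lipschitz on $(0,\infty)\times\mathbb R^k$, and it is non-decreasing in $T$. Moreover,*

$$K_t=\sup_{u\le t}\Big(s_0+\int_0^u(y_v-x_v)\,dv-B_u\Big)^+,\qquad t<T. \tag{5}$$

*In the second case, $K_0=(s_0-\bar s(T,\theta_0))^+$, and $K-K_0$ is continuous and singular with respect to Lebesgue measure.*

When $\sigma=0$, the path $B$ is locally Lipschitz. By (5) so is $K$, which must then be constant. We recover the conclusion of Chazal et al. (2003, 2008) that the only bulk sale takes place at time 0.

## 4. The integral test for bulk sales

Under uncertainty the threshold can fall by an amount of order $\sqrt h$ within a time $h$. On the other hand, the sales rate becomes infinite as the shadow price approaches 0. The question is whether ordinary sales alone keep the inventory below the threshold.

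### 4.1. The divergent case

**Theorem 5.** *Assume (H) and $\int_0^\infty\sqrt\psi=\infty$. Then, for all data $(T,\theta_0,s_0)$, the optimal plan satisfies $K_T=K_0$ almost surely.*

The square root arises as follows. Bulk sales occur only when $p=0$, and a time window of length $h$ carries an amount of order at most $\sqrt h$ of them. A positive total therefore needs about $h^{-1/2}$ windows. In each of them $p$ stays of order $h$, so $p$ spends a time of order at least $\sqrt h$ below $h$. Thus the sales rate exceeds $\xi$ during a time of order at least $\sqrt{\psi(\xi)}$. If the integral diverges, the firm would sell an infinite quantity.

### 4.2. The convergent case

A converse needs some uncertainty which matters to the firm. We say that the threshold is *exposed* on an open set $O\subset(0,\infty)\times\mathbb R^k$ if, for some $\nu\in\mathbb R^k$,

$$\langle\nabla_\theta\bar s(T,\theta),\ \sigma(\theta)\nu\rangle\le-1\quad\text{for almost every }(T,\theta)\in O. \tag{6}$$

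**Theorem 6.** *Assume (H) and $\int_0^\infty\sqrt\psi<\infty$. Suppose that the threshold is exposed on a neighbourhood of $(T,\theta_0)$ and that $s_0\ge\bar s(T,\theta_0)$. Then, almost surely, $K_t>K_0$ for every $t\in(0,T]$.*

Condition (6) bears on the solution. The next theorem has assumptions on the data only. It concerns a firm whose market has the random size $e^{\theta_t}$.

**Assumption (HM).** We have $k=1$, the coefficients $\mu$ and $\sigma$ are bounded, and $\sigma>0$. The marginal revenue is $\dot\pi(\theta,x)=\psi(e^{-\theta}x)$, where $u\mapsto\psi(e^u)$ is Lipschitz. The costs $c$ and $s$ do not depend on $\theta$, and $\dot s$ is locally Lipschitz on $[0,\infty)$.

Here $X(\theta,p)=e^\theta X_0(p)$, so (H) reduces to its items (i) and (ii). The market size may, for instance, be any geometric Brownian motion with positive volatility.

**Theorem 7.** *Assume (H) and (HM), and let $T>0$, $\theta_0\in\mathbb R$ and $s_0>0$. Then*

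$$P(K_T>K_0)>0\quad\Longleftrightarrow\quad\int_0^\infty\sqrt{\psi(x)}\,dx<\infty .$$

*When the integral is finite, this probability equals 1 if $s_0\ge\bar s(T,\theta_0)$. Moreover, almost surely on $\{K_T>K_0\}$, the support of $dK$ in $(0,T)$ has Hausdorff dimension $1/2$.*

**Example.** Under (H) and (HM), take $\psi(x)=(1+x)^{-\gamma}$ and $s_0>0$. There are three regimes.

| Exponent | Threshold | Bulk sales |
|---|---|---|
| $0<\gamma\le1$ | infinite | never |
| $1<\gamma\le2$ | finite | only at time 0, when $s_0>\bar s$ |
| $\gamma>2$ | finite | also after time 0, with positive probability |

The example of Chazal et al. (2008) has $\psi(x)=2e^{-x}$, $c(y)=(y^2+y)/2$ and $s(S)=S$. A capacity $\bar y>3/2$ never binds there, since $p\le2$. Without noise, a small initial inventory gives an optimal plan in rates. If the market size is a geometric Brownian motion, however small its volatility, the problem in rates has no solution for any $s_0>0$.

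We do not determine the weakest condition which could replace (6) when there are several factors. Several goods and discontinuous news are also outside the scope of these results.

## 5. Proofs of Theorems 1 and 4–7

Below, $C$ denotes a finite positive constant which may change from line to line. It is uniform when the data range over the compact set under consideration.

### 5.1. Comparison of extremals

Take two extremals, with data $(T,\theta_0,s_0)$ and $(T',\theta_0',s_0')$. We run the first on a faster clock, which raises the drift of its price.

Let $a\in(0,1]$ satisfy $\tilde T\triangleq T/(1+a)\le T'$. Drive the second extremal by $W$ and the first by the Brownian motion $\sqrt{1+a}\,W_{\cdot/(1+a)}$. A tilde denotes a process of the first extremal evaluated at time $(1+a)t$. These processes are $(\mathcal F_t)$-adapted, $\tilde M$ is a martingale, and

$$d\tilde\theta=(1+a)\mu(\tilde\theta)\,dt+\sqrt{1+a}\,\sigma(\tilde\theta)\,dW .$$

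Put $V_t\triangleq\tilde\theta_t-\theta_t'-(\theta_0-\theta_0')$. For every stopping time $\rho\le\tilde T$,

$$E\sup_{t\le\rho}|V_t|^2\le C\big(a^2+|\theta_0-\theta_0'|^2\big)E\rho. \tag{7}$$

To see this, note that $Z=(V,\ a(\theta'-\theta_0'))$ starts at 0 and has drift and volatility bounded by $C(|Z|+a+|\theta_0-\theta'_0|)$. By Doob's inequality, $\varphi(t)=E\sup_{u\le t\wedge\rho}|Z_u|^2$ is at most $C\int_0^t\varphi+C(a^2+|\theta_0-\theta_0'|^2)E\rho$. Gronwall's lemma gives (7).

**Lemma 8.** *Let $\beta,\delta>0$, let $g$ be a positive $C^1$ function on $[0,\tilde T]$, and put $D\triangleq\tilde S-\beta S'-g$. Let $\eta\ge0$ be an adapted process with upper semicontinuous paths. Assume that:*

*(a) almost everywhere on $\{\tilde p>p'+\eta\}$, we have $(1+a)(\tilde y-\tilde x)-\beta(y'-x')\ge\dot g$;*

*(b) on $\{D>0\}$, we have $(1+a)\dot s(\tilde\theta,\tilde S)-\dot s(\theta',S')\ge\delta-\eta$;*

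*(c) $(1+T')\,E\sup_{t\le\rho}\eta_t\le\delta e^{-\lambda T'}E\rho$ for every stopping time $\rho\le\tilde T$.*

*If $s_0>\beta s_0'+g(0)$, then $p_0\le p_0'$.*

**Proof.** We may assume $p_0>0$. Then $K_0=0$ and $D_0>0$. Let $\rho=\inf\{t:D_t\le0\}\wedge\tilde T$, which is positive. On $(0,\rho]$ we have $\tilde S_{t-}\ge g(t)>0$. By (III), $\tilde A=0$ and $\tilde p$ is continuous on $[0,\rho]$. We claim that

$$\tilde p_\rho\le p'_{\rho-}+\eta_\rho. \tag{8}$$

If $\rho=\tilde T$, the left-hand side is 0. Suppose that $\rho<\tilde T$ and that (8) fails. Then, for some $t_1<\rho$, we have $\tilde p>p'+\eta$ on $[t_1,\rho)$ and $\tilde p>0$ on $[t_1,\rho]$. By (II), $\tilde K$ is constant on $[t_1,\rho]$. Since $K'$ can only raise $D$, (a) gives $D_\rho\ge D_{t_1}>0$. But $D_\rho\le0$ by right-continuity. This proves (8).

Now apply (III) to $e^{-\lambda t}(\tilde p_t-p'_t)$ on $[0,\rho)$. The martingale parts are continuous, and the terms $a\lambda\tilde p\,dt$ and $dA'$ are nonnegative. By (b),

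$$p_0-p_0'\le E\Big[e^{-\lambda\rho}(\tilde p_\rho-p'_{\rho-})-\int_0^\rho e^{-\lambda t}(\delta-\eta_t)\,dt\Big].$$

By (8) and (c), the right-hand side is at most 0. □

**Proposition 9.** *Let $Q\subset(0,\infty)\times\mathbb R^k$ be compact. There are $C,\varepsilon_0>0$ with the following property. If two extremals have $(T,\theta_0),(T',\theta_0')\in Q$ and*

$$\varepsilon\triangleq|\theta_0-\theta_0'|+(T-T')^+<\varepsilon_0,\qquad s_0>s_0'+C\varepsilon(1+s_0'),$$

*then $p_0\le p_0'$.*

**Proof.** We use $\varepsilon$ only as an upper bound, so we may increase it slightly and assume $\varepsilon>0$. Take $a=\varepsilon/T'$, so that $\tilde T\le T'$. Let $U=|\tilde\theta-\theta'|$. For $\Lambda\ge2$ to be chosen, set

$$\eta=LU\mathbf 1_{\{U\ge\Lambda\varepsilon\}},\qquad\beta=(1+a)e^{L\Lambda\varepsilon},\qquad\delta=am,$$

$$g(t)=\beta-1+\big[(\beta-1)(1+\bar y)+L\Lambda\varepsilon\big](\tilde T-t).$$

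Suppose that $\tilde p>p'+\eta$. Using (H)(iv) if $U<\Lambda\varepsilon$ and (3) otherwise, we get $1+\tilde x\le e^{L\Lambda\varepsilon}(1+x')$ and $\tilde y\ge y'-L\Lambda\varepsilon$. Hence

$$(1+a)\tilde x\le\beta x'+\beta-1,\qquad(1+a)\tilde y\ge\beta y'-(\beta-1)\bar y-L\Lambda\varepsilon .$$

This gives (a).

If $D>0$, then $1+\tilde S>\beta(1+S')$. Using (H)(iv) if $U<\Lambda\varepsilon$ and (H)(ii)–(iii) otherwise, we get $\dot s(\tilde\theta,\tilde S)\ge\dot s(\theta',S')-\eta$. Since $\dot s\ge m$, this gives (b).

Finally, $U\ge\Lambda\varepsilon$ implies $|V|\ge U/2$, so $\eta\le4L|V|^2/(\Lambda\varepsilon)$. By (7), $E\sup_{t\le\rho}\eta_t\le C\varepsilon E\rho/\Lambda$, with $C$ independent of $\Lambda$. As $\delta=m\varepsilon/T'$, condition (c) holds for some $\Lambda$ depending only on $Q$. With this $\Lambda$ and small $\varepsilon_0$, we have $a\le1$ and $\beta-1\le g(0)\le C\varepsilon$. Lemma 8 applies. □

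Taking $\varepsilon=0$ gives two facts. First, $\bar s$ is non-decreasing in $T$. Second, for *every* extremal,

$$s_0<\bar s(T,\theta_0)\Rightarrow p_0>0,\qquad s_0>\bar s(T,\theta_0)\Rightarrow p_0=0. \tag{9}$$

### 5.2. Two estimates on the shadow price

The first estimate concerns a positive price. Let $f(\theta)=\log(1+|\theta-\theta_0|^2)$, and let $\mathcal L$ be the generator of (1). The functions $\mathcal Lf$ and $\sigma^\top\nabla f$ are bounded. Choose $\kappa>0$, locally uniformly in $\theta_0$, such that $\kappa(1+\mathcal Lf)\le m$. For $\ell\ge0$, put

$$\Gamma_\ell(t)\triangleq\int_0^t\sup_{\{\theta:\ \kappa f(\theta)\le\bar p\}}X(\theta,\ell+\kappa u)\,du\ \le\ C\int_0^t\big(1+X_0(\ell+\kappa u)\big)du. \tag{10}$$

The inequality follows from (4).

**Lemma 10.** *Consider an extremal with $p_0>\ell\ge0$, and let*

$$\rho=\inf\{t:p_t\le\ell+\kappa t+\kappa f(\theta_t)\}.$$

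*Then $S_t\ge s_0-\Gamma_\ell(t)$ for $t<\rho$. If $h\le T$ and $s_0>\Gamma_\ell(h)$, then $P(\rho>\tau)>0$ for every stopping time $\tau\le h$. In particular, $s_0\le\Gamma_\ell(T)$.*

**Proof.** Before $\rho$ we have $p_t>\ell+\kappa t$, $\kappa f(\theta_t)\le\bar p$ and $K_t=0$. The bound on $S$ follows from (I).

If $s_0>\Gamma_\ell(h)$, then $S_{t-}>0$ on $(0,\rho\wedge\tau]$, so $A$ vanishes there. The process $p_t-\ell-\kappa t-\kappa f(\theta_t)$, stopped at $\rho\wedge\tau$, is then a submartingale with a positive initial value. Since this process is nonpositive at $\rho$, we cannot have $\rho\le\tau$ almost surely.

As $p_T=0$, we always have $\rho\le T$. Taking $\tau=h=T$ gives the last assertion. □

The second estimate concerns the zeros of the price. For $n>\max(|\theta_0|,1/T)$, let

$$\zeta_n\triangleq\inf\{t:|\theta_t|\ge n\}\wedge(T-1/n),\qquad\Phi(v)\triangleq E\int_0^T\mathbf 1_{\{|\theta_t|\le n+1,\ p_t\le v\}}\,dt .$$

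Total sales are at most $s_0+\bar yT$. By (4) and (I),

$$\int_0^\infty\Phi(\psi(\xi))\,d\xi=E\int_0^T\mathbf 1_{\{|\theta_t|\le n+1\}}X_0(p_t)\,dt\le e^{L(n+1)}(T+s_0+\bar yT). \tag{11}$$

For $0<h<1/n$, define $\tau_1=\inf\{t\geq0:p_t=0\}$ and $\tau_{j+1}=\inf\{t\ge\tau_j+h:p_t=0\}$. Let $N_h$ be the number of indices with $\tau_j<\zeta_n$. Put $\bar m=\lambda\bar p+\sup_\theta\dot s(\theta,s_0+\bar yT)$.

**Lemma 11.** *For all small $h$, we have $\Phi(2\bar mh)\ge\frac h4\,EN_h$.*

**Proof.** Work conditionally on $\mathcal F_{\tau_j}$, on the event $\{\tau_j<\zeta_n\}$. Right-continuity gives $p_{\tau_j}=0$. By (III), the conditional mean of $p_{\tau_j+u}$ is at most $\bar mh$ for $u\le h$. Hence $p_{\tau_j+u}\le2\bar mh$ with conditional probability at least $1/2$.

For small $h$, the conditional probability that $|\theta_{\tau_j+u}|>n+1$ is at most $1/4$. The window $[\tau_j,\tau_j+h)$ therefore contributes at least $\frac h4P(\tau_j<\zeta_n)$ to $\Phi(2\bar mh)$. The windows are disjoint, so these contributions add up. □

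### 5.3. Proofs of Theorems 1 and 4

*Step 1: the threshold.* If an extremal has $p_0=0$, then $N_h\ge1$. Lemma 11 gives $\Phi(v)\ge v/C$ for small $v$, and (11) gives $\int_0^\infty\psi<\infty$. Thus $\bar s\equiv\infty$ when this integral diverges.

Suppose that it converges. By (4), $\int_0^\infty X_0=\int_0^\infty\psi$. Lemma 10 and (10) show that $\bar s(T,\theta_0)\le\Gamma_0(T)$, so $\bar s$ is locally bounded. Proposition 9 and (9) give

$$\bar s(T,\theta_0)\le\bar s(T',\theta_0')+C\varepsilon\big(1+\bar s(T',\theta_0')\big).$$

Hence $\bar s$ is locally Lipschitz.

To see that $\bar s>0$, suppose that $p_0=0$ and $s_0\le1$, and use the value of $\bar m$ corresponding to $s_0=1$. The arguments for Lemma 11 and (11), restricted to $[0,h]$, give

$$\tfrac h4X_0(2\bar mh)\le e^{L(n+1)}(h+s_0+\bar yh).$$

Since $X_0(0+)=\infty$, this forces $s_0\ge h$ for some small $h$ independent of $s_0$. Extremals with smaller inventories therefore have $p_0>0$.

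*Step 2: reflection.* Consider any extremal. By (I), (R) and (9), $S_t\le B_t$ for almost every $(t,\omega)$. By right-continuity this holds almost surely for all $t<T$.

Now fix a path on which (R) holds at all rational dates, and a date $t$ with $S_t<B_t$. Choose $s_1\in(S_t,B_t)$ and an extremal with data $(T-t,\theta_t,s_1)$. Its initial price $p^*$ is positive by (9). Proposition 9 gives $p_u\ge p^*$ for all rational $u>t$ close to $t$. Hence $p_t>0$.

By (II), $dK$ is thus carried by $\{S=B\}$. If $\bar s\equiv\infty$, then $K=0$. Otherwise, (5) follows from Skorokhod's reflection lemma (Karatzas and Shreve, 1991, Section 3.6). Formula (5) implies

$$K_{t'}-K_t\le\sup_{t\le u\le t'}(B_t-B_u)^++\bar y\,(t'-t),\qquad0\le t\le t'<T. \tag{12}$$

So $K-K_0$ is continuous. It is singular by (I) and (II).

*Step 3: the terminal inventory.* Let $\ell\uparrow p_0$ in Lemma 10 and (10). This gives $s_0\le CT(1+X_0(p_0))$ whenever $p_0>0$. By (R), (I) and (4), almost every path satisfies $S_t\le C(T-t)(1+x_t)$ for almost every $t$, with $C$ depending on $\sup_t|\theta_t|$. Since $x$ is integrable and $1/(T-t)$ is not, $S_T=S_{T-}=0$. This completes the proof of Theorem 4.

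*Step 4: uniqueness.* By Proposition 3, all solutions share one price process. It determines $x$ and $y$ through (I), and Step 2 then determines $K$. Theorem 1 follows. □

### 5.4. Proof of Theorem 5

By Theorem 4 we may assume $\int_0^\infty\psi<\infty$. Fix $n$ and keep the notation of Lemma 11. The windows $[\tau_j,\tau_j+h)$ with $\tau_j<\zeta_n$ cover the zeros of $p$ in $[0,\zeta_n)$, so they carry all the bulk sales of this period.

Up to $\zeta_n$, the coefficients of (1) are bounded and $(T-t,\theta_t)$ stays in a compact set on which $\bar s$ is Lipschitz. By (12) and Doob's inequality,

$$E\big[K_{(\tau_j+h)\wedge\zeta_n}-K_{\tau_j}\mid\mathcal F_{\tau_j}\big]\le C\sqrt h\quad\text{on }\{\tau_j<\zeta_n\}.$$

Summing over $j$ gives $E(K_{\zeta_n}-K_0)\le C\sqrt h\,EN_h$. By Lemma 11,

$$\sqrt v\;E(K_{\zeta_n}-K_0)\le C\,\Phi(v)\quad\text{for all small }v.$$

Take $v=\psi(\xi)$ and integrate over large $\xi$. The right-hand side has a finite integral by (11), whereas $\int^\infty\sqrt\psi=\infty$. Hence $K_{\zeta_n}=K_0$ almost surely. Letting $n\to\infty$ ends the proof. □

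### 5.5. Proof of Theorem 6

In this subsection $\int_0^\infty\sqrt\psi<\infty$. Since $\psi$ is bounded, $\int_0^\infty\psi<\infty$ as well. Let $\Delta_t\triangleq B_t-S_t\ge0$ be the gap to the threshold. It is continuous on $[0,T)$.

**Lemma 12.** *For every compact $Q\subset(0,\infty)\times\mathbb R^k$, there is a constant $C_Q$ such that, almost surely, $\Delta_t^2\le C_Q\,p_t$ whenever $(T-t,\theta_t)\in Q$.*

**Proof.** By (R) and right-continuity, after enlarging $Q$, it suffices to prove $d^2\le Cp_0$ for an extremal with $(T,\theta_0)\in Q$ and $d\triangleq\bar s(T,\theta_0)-s_0>0$. Put $r=d/\Lambda$, with $\Lambda$ large. Since $d$ is bounded, $r$ is uniformly small.

Monotonicity gives $\xi\sqrt{\psi(\xi)}\le\int_0^\infty\sqrt\psi$. Thus $X_0(p)\le Cp^{-1/2}$, and $\Gamma_0(2r^2)\le Cr$ by (10).

Take an auxiliary extremal, marked by a star, with data $(T,\theta_0,\bar s(T,\theta_0)-r)$. It has $p_0^*>0$. Its initial inventory exceeds $\Gamma_0(r^2)$, because $\min_Q\bar s>0$. Apply Lemma 10 to it, with $\ell=0$ and

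$$\tau=r^2\wedge\inf\{t:|\theta_t-\theta_0|\ge r\}.$$

The event $\{\rho>\tau\}$ has positive probability. On this event, any rational $t\in(\tau,\rho)$ close enough to $\tau$ satisfies

$$t\le2r^2,\qquad|\theta_t-\theta_0|\le2r,\qquad S_t^*\ge\bar s(T,\theta_0)-Cr,\qquad p_t^*\ge\kappa r^2/2 .$$

Fix such a path and date for which (R) holds. Then $p_t^*$ is the initial price of an extremal with data $(T-t,\theta_t,S_t^*)$. We have $S^*_t-s_0\ge(\Lambda-C)r$, with $C$ independent of $\Lambda$. For $\Lambda$ large, Proposition 9 gives $p_0\ge p_t^*\ge\kappa d^2/(2\Lambda^2)$. □

For stopping times $\tau\le\zeta<T$ and $u>0$, define

$$\rho_1=\inf\{t\ge\tau:\Delta_t\le u\},\qquad\rho_{j+1}=\inf\{t\ge\rho_j+u^2:\Delta_t\le u\}.$$

Let $N'_u$ count the indices with $\rho_j<\zeta$. The set $\{t\in[\tau,\zeta):\Delta_t\le u\}$ is covered by $N'_u$ intervals of length $u^2$. Denote the ordinary and the total sales on $(\tau,\zeta]$ by

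$$I=\int_\tau^\zeta x_t\,dt,\qquad\Sigma=I+K_\zeta-K_\tau .$$

We write $E_\tau$ and $P_\tau$ for conditioning on $\mathcal F_\tau$.

**Lemma 13.** *Suppose that the threshold is exposed on $O$, and let $Q\subset O$ be compact. There are $\alpha,r_0>0$ such that:*

1. *If $(T-t,\theta_t)\in Q$ on $[\tau,\zeta]$ and $0<u\le r_0$, then $\alpha E_\tau N'_u\le1+E_\tau\Sigma/u$.*
2. *If $0<r\le r_0$, then $P_\tau(K_{\tau+r^2}>K_\tau)\ge\alpha$ on the event $\{(T-\tau,\theta_\tau)\in Q,\ \Delta_\tau\le r\}$.*

**Proof.** Choose a compact $Q'\subset O$ whose interior contains $Q$.

*Step 1: the noise forces sales.* Let $\rho$ be a stopping time, and work on the event where $(T-\rho,\theta_\rho)\in Q'$ and $\Delta_\rho\le u$. Put $Z=W_{\rho+u^2}-W_\rho$ and fix $\Lambda>0$.

The conditional probability of $|Z-\Lambda u\nu|\le u$ is positive and does not depend on $u$. The conditional probability of $|\theta_{\rho+u^2}-\theta_\rho-\sigma(\theta_\rho)Z|>u$ is $O(u^2)$, since this difference has conditional second moment $O(u^4)$.

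Suppose that the first event occurs and the second does not. For small $u$, condition (6), the continuity of $\sigma$ and the Lipschitz property of $\bar s$ give

$$B_{\rho+u^2}\le B_\rho-(\Lambda/2-C)u,$$

with $C$ independent of $\Lambda$. Choose $\Lambda$ such that $\Lambda/2-C\ge2$. Then $S_{\rho+u^2}\le B_\rho-2u\le S_\rho-u$. Hence, for some $\alpha>0$ and all small $u$,

$$P_\rho\big(\text{total sales on }(\rho,\rho+u^2]\text{ are at least }u\big)\ge2\alpha. \tag{13}$$

Apply this at each $\rho_j<\zeta$. The corresponding windows are disjoint, and all but the last lie in $(\tau,\zeta]$. So at most $1+\Sigma/u$ of them carry sales of at least $u$. This proves item 1, for $Q'$ as well as for $Q$.

*Step 2: ordinary sales are too small.* Work on the event in item 2. Let $\zeta$ be the minimum of $\tau+r^2$ and the first time after $\tau$ at which $(T-t,\theta_t)$ leaves the interior of $Q'$. For small $u$, Step 1 gives

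$$E_\tau\,\mathrm{Leb}\{t\in[\tau,\zeta):\Delta_t\le u\}\le\min\big(r^2,\ u^2E_\tau N'_u\big)\le Cu\,(r+E_\tau\Sigma).$$

For the last inequality, use the first term of the minimum if $u>r$ and the second if $u\le r$.

By Lemma 12, $p_t\le\psi(\xi)$ implies $\Delta_t\le C\sqrt{\psi(\xi)}$ on $[\tau,\zeta)$. Use (4), and split the integral over $\xi$ at $r^{-1/2}$. For small $r$ we get

$$E_\tau I\le Cr^2(1+r^{-1/2})+C(r+E_\tau\Sigma)\int_{r^{-1/2}}^\infty\sqrt{\psi(\xi)}\,d\xi .$$

By (12), $E_\tau\Sigma\le E_\tau I+Cr$. The variable $I$ is bounded and the last integral tends to 0, so the term in $E_\tau I$ can be absorbed on the left. Thus $E_\tau I=o(r)$, uniformly.

Also $P_\tau(\zeta<\tau+r^2)\to0$, uniformly. Applying (13) with $\rho=\tau$ and $u=r$, we obtain

$$P_\tau(K_{\tau+r^2}>K_\tau)\ge2\alpha-P_\tau(\zeta<\tau+r^2)-P_\tau(I\ge r)\ge\alpha$$

for small $r$. □

**Proof of Theorem 6.** Since $s_0\ge\bar s(T,\theta_0)$, we have $\Delta_0=0$. Lemma 13 gives $P(K_{r^2}>K_0)\ge\alpha$ for all small $r$. As $r\downarrow0$, these events decrease to $\{K_t>K_0\text{ for all }t>0\}$. By Blumenthal's zero–one law, this event has probability 1. □

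### 5.6. Proof of Theorem 7

Theorem 5 covers the divergent case, so assume $\int_0^\infty\sqrt\psi<\infty$.

*Step 1: the threshold is exposed on every relatively compact open set.* Let $(T,\theta_0)$ and $s_0'$ range over compact sets. We apply Lemma 8 to extremals with data $(T,\theta_0,s_0)$ and $(T,\theta_0+\Lambda a,s_0')$. Here $\Lambda\ge36$ will be chosen below, and $0<a\le1/\Lambda$.

Since $\dot s$ is locally Lipschitz, there is $\kappa_1\in(0,1]$, independent of $a$ and $\Lambda$, such that $\beta\triangleq1-\kappa_1a$ satisfies

$$\dot s(\beta S)\ge\dot s(S)-am/2\quad\text{for }0\le S\le s_0'+\bar yT .$$

Suppose that $s_0>\beta s_0'$. Take for $g$ a positive constant smaller than $s_0-\beta s_0'$, and set

$$\delta=am/2,\qquad\eta=L(\tilde\theta+3a-\theta')^+ .$$

Condition (b) follows from the choice of $\beta$.

For (a), suppose that $\tilde p>p'+\eta$. Then $\tilde y\ge y'$, because $Y$ does not depend on $\theta$. Since $(1+a)/\beta\le e^{3a}$,

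$$\frac{1+a}{\beta}\,\tilde x\le X(\tilde\theta+3a,\tilde p)\le X(\theta',p')=x'.$$

The second inequality holds by monotonicity if $\tilde\theta+3a\le\theta'$, and by (3) otherwise. This gives (a).

For (c), let $\theta^\circ$ solve (1) from $\theta_0$, driven by $W$, and put $V=\tilde\theta-\theta^\circ$. By (7), $E\sup_{t\le\rho}V_t^2\le Ca^2E\rho$. The difference $\theta'-\theta^\circ$ solves a scalar linear equation with bounded coefficients. Hence $\theta'-\theta^\circ=\Lambda ae^{G}$, where $G$ starts at 0 and has bounded drift and volatility. In particular, $E\sup_{t\le\rho}G_t^2\le CE\rho$. The event $F=\{\inf_{t\le\rho}G_t\le-\frac12\log\Lambda\}$ therefore satisfies

$$P(F)\le CE\rho/(\log\Lambda)^2 .$$

We have $\eta=L(3a+V-\Lambda ae^G)^+\le L(3a+|V|)$. Outside $F$, up to time $\rho$,

$$\eta\le L\big(|V|-a\sqrt\Lambda/2\big)^+\le LV^2/(a\sqrt\Lambda).$$

Using the Cauchy–Schwarz inequality on $F$, we obtain $E\sup_{t\le\rho}\eta_t\le Ca\,E\rho/\log\Lambda$. So (c) holds for $\Lambda$ large.

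Lemma 8 gives $p_0\le p_0'$. By (9), it follows that

$$\bar s(T,\theta_0)\le(1-\kappa_1a)\,\bar s(T,\theta_0+\Lambda a).$$

Letting $a\to0$, we find that $\partial_\theta\bar s\ge\kappa_1\bar s/\Lambda$ almost everywhere on the set considered. Since $\bar s$ and $\sigma$ are continuous and positive, (6) holds with a large negative $\nu$. Theorem 6 now settles the case $s_0\ge\bar s(T,\theta_0)$.

*Step 2: smaller inventories.* Let $0<s_0<\bar s(T,\theta_0)$. As $\mu$ and $\sigma$ are bounded, the constant $\kappa$ in (10) can be chosen independently of the initial state. Lemma 10 and the identity $X(\theta,p)=e^\theta X_0(p)$ then give $\bar s(T,\theta)\le Ce^\theta$ for all $\theta$. Choose $\theta_1<\theta_0$ with $\bar s(T,\theta_1)<s_0/2$.

Let $Q=[T/2,T]\times[\theta_1,\theta_0+1]$, and take $r=r_0$ from Lemma 13. Put $\tau=\inf\{t:\Delta_t\le r\}\wedge(T/2)$. Before $\tau$, and as long as $(T-t,\theta_t)$ has stayed in $Q$, Lemma 12 gives $p_t\ge r^2/C_Q$. During this period $K=0$ and $x\le C_r$ for some constant $C_r$. Choose $h<T/2$ with $C_rh<s_0/2$.

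Since $\sigma>0$, with positive probability $\theta$ leaves $(\theta_1,\theta_0+1)$ through $\theta_1$ at some time $t_1<h$. On this event $\tau\le t_1$, since otherwise

$$S_{t_1}>s_0/2>\bar s(T,\theta_1)\ge B_{t_1}.$$

Thus $\{(T-\tau,\theta_\tau)\in Q,\ \Delta_\tau\le r\}$ has positive probability. Item 2 of Lemma 13 gives $P(K_T>K_0)>0$.

*Step 3: the dimension.* The support of $dK$ in $(0,T)$ lies in $\{\Delta=0\}$. Apply item 1 of Lemma 13 with $\tau=0$ and $\zeta=\zeta_n$. Since $\Sigma$ is bounded, $EN'_u\le C/u$. By Fatou's lemma, $\liminf uN'_u<\infty$ almost surely along $u=1/j$. Hence $\{t<\zeta_n:\Delta_t=0\}$ has finite $1/2$-dimensional Hausdorff measure. As $n$ is arbitrary, the dimension is at most $1/2$.

Conversely, the paths of $\theta$ are Hölder continuous of every order less than $1/2$. By (12), the same is true of $K$ on compact subintervals of $[0,T)$. On $\{K_T>K_0\}$, the mass distribution principle shows that the support has dimension at least $1/2$. □

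## Appendix A. Proof of Proposition 3

### A.1. Existence

Put $R=s_0+\bar yT$. Every plan has $S\le R$ and $\int_0^Tx\,dt\le R$. Since $|c(\theta,y)|\le C(1+|\theta|)$, the functional $J$ is bounded.

Take a maximizing sequence. By the theorem of Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere. Since $J$ is concave, we may assume that $(x^n,y^n,S^n)$ converges to some $(x,y,S)$ for almost every $(t,\omega)$.

By Fatou's lemma, $s_0+\int_0^t(y-x)\,du-S_t$ is nonnegative and non-decreasing outside a null set of dates. Its right-continuous version $K$ is adapted, and $(K,x,y)$ is a plan.

We have $\pi(\theta,x)/x\to0$ as $x\to\infty$, locally uniformly in $\theta$. On each path, the functions $t\mapsto\pi(\theta_t,x^n_t)$ are therefore uniformly integrable, and their integrals are at most $\bar pR$. Vitali's theorem and dominated convergence show that $(K,x,y)$ is optimal.

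### A.2. The shadow price

Let $\mathbb L^1$ be the space of progressively measurable processes which are integrable for $dt\otimes P$. Give the firm an exogenous inflow $z\in\mathbb L^1$, and let it buy the good at the price $\bar p$, at any rate $w\ge0$ in $\mathbb L^1$. Let $v(z)$ be the supremum of $J-\bar pE\int_0^Te^{-\lambda t}w\,dt$, where the inventory is now

$$S_t=s_0+\int_0^t(y+w+z-x)\,du-K_t\in[0,R+1].$$

The function $v$ is concave, and it is finite because $\pi(\theta,x)\le\bar px$. A fall in the inflow can be offset by purchases and a rise by bulk sales. Hence

$$v(z')\ge v(z)-\bar pE\int_0^Te^{-\lambda t}(z-z')^+dt. \tag{A.1}$$

The number $v(0)$ is the value of (2). Indeed, given a policy with purchases and $z=0$, put $\ell_t=\sup_{u\le t}(\int_0^uw-S_u)^+$. Then $d\ell\le x\,dt+dK$ and $\ell_t\le\int_0^tw$. Cancel the purchases and the sales $d\ell$. The new inventory $S-\int w+\ell$ lies between 0 and $S$. The lost revenue is at most $\bar p\int e^{-\lambda t}d\ell\le\bar p\int e^{-\lambda t}w\,dt$, so the profit does not fall.

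By (A.1), $v$ is continuous. It therefore has a supergradient $q$ at 0, and (A.1) gives $0\le q_t\le\bar pe^{-\lambda t}$. Thus

$$v(z)\le v(0)+E\int_0^Tq_tz_t\,dt,\qquad z\in\mathbb L^1. \tag{A.2}$$

Set $p_t=e^{\lambda t}q_t$, and let $(K,x,y)$ be any solution of (2).

*Condition (I).* Replace $(x,y)$ by any integrable rates $(x',y')$, and take $z=(x'-x)-(y'-y)$, so that $S$ is unchanged. By (A.2), almost everywhere, $x_t$ maximizes $\pi(\theta_t,\xi)-p_t\xi$ over $\xi\ge0$ and $y_t$ maximizes $p_t\xi-c(\theta_t,\xi)$ over $\xi\in[0,\bar y]$. Since $\dot\pi>0$, this requires $p_t>0$.

*The dynamics of $p$.* For $t\ge0$, define the bounded process

$$H_t=q_t\mathbf 1_{\{t<T\}}-\int_0^{t\wedge T}e^{-\lambda u}\dot s(\theta_u,S_u)\,du .$$

Let $\phi\ge0$ be adapted and uniformly Lipschitz, with $\phi_0=0$ and bounded support. Take $z=\varepsilon\dot\phi$ in (A.2), so that the inventory becomes $S+\varepsilon\phi$, and let $\varepsilon\downarrow0$. Integration by parts gives $E\int_0^\infty H\dot\phi\,dt\ge0$.

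Let $\chi(r)=\min(r^+,1)$. For $t\le t'$, $0<h\le h'$ and $F\in\mathcal F_t$, choose

$$\phi_u=\mathbf 1_F\big[\chi((u-t)/h)-\chi((u-t')/h')\big].$$

It follows that the processes $H^h_t=E[h^{-1}\int_t^{t+h}H_u\,du\mid\mathcal F_t]$ are supermartingales which increase as $h\downarrow0$. Their means are continuous, so they have right-continuous versions.

A bounded increasing limit of right-continuous supermartingales is a càdlàg supermartingale (Dellacherie and Meyer, 1982, Chapter VI). Here the limit along $h=1/n$ equals $H$ almost everywhere, and it equals $H_T$ at $T$. So $q$ has a càdlàg version with $q_T=0$, which does not depend on the chosen solution, and for which $H$ is a bounded supermartingale.

The Doob–Meyer decomposition gives the equation in (III). The martingale is square-integrable because $H$ is bounded, and continuous because the filtration is Brownian.

*Complementary slackness.* Keep $(x,y)$, replace $K$ by $(1-\varepsilon)K$, and take

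$$z=-\varepsilon(y-x)-\varepsilon s_0h^{-1}\mathbf 1_{[0,h]}.$$

The inventory becomes $(1-\varepsilon)S_t+\varepsilon s_0(1-t/h)^+$. Let $\varepsilon\downarrow0$ and then $h\downarrow0$ in (A.2). This yields

$$q_0s_0+E\int_0^T\big[q_t(y_t-x_t)+e^{-\lambda t}\dot s(\theta_t,S_t)S_t\big]dt\le0 .$$

Integrating the product $qS$ by parts, with $q_T=0$, shows that the left-hand side equals

$$E\int_{[0,T]}q_t\,dK_t+E\int_{(0,T]}e^{-\lambda t}S_{t-}\,dA_t .$$

Both terms are nonnegative, so both vanish. This gives (II) and completes (III). □
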